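\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hm}{h_{\min}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Optimal Query Complexity of Multi-level Markov Chain Mixing\\ for Dyadic Lipschitz Kernels in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li's multi-level algorithm prepares the stationary state of a discretized Markov chain with about $\delta^{-1/2}$ quantum walk steps, where $\delta$ is the spectral gap. We determine the best possible dependence on $\delta$ when the entries of the Ulam-Galerkin matrices can be queried exactly at every resolution. The dimension $d$ is fixed, the transition density obeys a dyadic Lipschitz bound in the arrival point with a fixed constant, and logarithms of the gap and the mesh size are ignored. For reversible chains the quantum query complexity is $\delta^{-d/(2d+2)}$. Without reversibility, at fixed accuracy and with $1/\delta$ bounding the mixing time, it is $\delta^{-d/(2d+1)}$. If only the finest matrix of a reversible chain can be queried, it is $\delta^{-1/2}$. In each case the classical complexity of sampling is the square of the quantum complexity.
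\end{abstract}

\section{Introduction}

A reversible Markov chain with spectral gap $\delta$ relaxes in about $1/\delta$ steps, and its quantum walk has a phase gap of order $\sqrt\delta$ \cite{Sz}. Turning this into a faster sampler requires a warm start. The usual source of one is a sequence of slowly varying chains \cite{AT,WA}. Li \cite{Li} proposed to obtain the sequence by discretizing one continuous kernel on finer and finer meshes. Assuming reversibility, comparable gaps and bounded variation at all levels, he arrives at a cost of about $\delta^{-1/2}$ walk steps. The steps are built from the entries of the discretized matrices \cite{CNW}. The method therefore has a whole hierarchy of matrices at its disposal, and one may ask whether $\delta^{-1/2}$ is the best use of that information.

This paper answers the question for kernels that satisfy a dyadic Lipschitz condition in fixed dimension $d$, counting exact queries to the matrices and ignoring logarithms. The main result (Theorem~\ref{thm}) is that the optimal quantum cost for reversible chains is $\delta^{-d/(2d+2)}$. The lower bound holds for chains that meet the Main Assumptions of \cite{Li}, while the algorithm needs reversibility and a gap only at the finest level. In one dimension the cost is $\delta^{-1/4}$, and a classical algorithm already attains $\delta^{-1/2}$. The improvement is due to the coarse levels, since without them $\delta^{-1/2}$ is optimal. At fixed accuracy, part of it survives without any reversibility: the optimal cost is then $\delta^{-d/(2d+1)}$, where $1/\delta$ bounds the mixing time.

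Several earlier lines of work are related. Bressan, Peserico and Pretto \cite{BPP} use entry queries and detailed balance to carry ratios of stationary probabilities along a path, as we do. Their cost is linear in the mixing time. Claudon, Piquemal and Monmarch\'e \cite{CPM} speed up reflections through the stationary state of a nonreversible chain, given its time reversal or a condition of approximate reversibility. Trading smoothness against sampling is standard for Fredholm equations \cite{HM} and for quantum integration \cite{Novak}. There the small parameter is the error, whereas here it is the gap. We know of no earlier bounds that give the optimal dependence on the gap for a hierarchy of Ulam-Galerkin matrices.

\medskip
\emph{Problem Setup. ---} We rescale the domain to $\D=[0,1)^d$. All mesh sizes $h\le1$ are powers of $1/2$. An $h$-\emph{cell} is a dyadic cube of side $h$, and $\D_h(x)$ is the one containing $x$. An $h$-\emph{box} is a product of two $h$-cells. The finest mesh size is $\hm=2^{-r}$, $r\geq1$. We identify the finest chain with its transition density $K(x,y)$, which is constant on $\hm$-boxes. Its stationary density is $p$, and $\pi$ is the corresponding probability measure.

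Write $K(I,J)$ for the average of $K$ over $I\times J$, and $|J|$ for volume. The Ulam-Galerkin matrices are
\[
P_h(I,J)=|J|\,K(I,J),\qquad I,J\text{ both $h$-cells}.
\]
A \emph{query} returns one such entry exactly. A quantum algorithm may query a superposition of triples $(h,I,J)$. A point value $K(x,y)$, or an average over a box finer than $\hm$, costs one query.

\medskip
\noindent\emph{Problem:} Given $\epsilon$, prepare the state $\ket\pi=\sum_J\sqrt{\pi(J)}\,\ket J$, where $J$ runs over the finest cells, to trace distance $\epsilon$. A classical algorithm must instead sample $J$ from $\pi$ to total variation distance $\epsilon$.

\medskip
\noindent\emph{Main Assumptions: For a constant $\Lambda\geq8$, every $x$ and every $h$,}
\begin{equation}\label{lip}
|K(x,y)-K(x,y')|\le\Lambda h\qquad\text{\emph{whenever $y,y'$ lie in the same $h$-cell.}}
\end{equation}
\emph{The number $\delta$ is known, and one of the following settings applies.}
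\begin{itemize}
\item[(a)] \emph{$K$ is irreducible and reversible, with gap $1-\lambda_2\geq\delta$. Every $P_h$ can be queried.}
\item[(b)] \emph{$K$ has total variation mixing time at most $1/\delta$. Every $P_h$ can be queried.}
\item[(c)] \emph{$K$ is as in} (a)\emph{, but only $P_{\hm}$ can be queried.}
\end{itemize}

Condition \eqref{lip} holds for the discretization of any kernel that is $\Lambda$-Lipschitz in $y$ for the maximum norm. It asks for no regularity in $x$. It implies the bounded variation assumption of \cite{Li} at every level, with constant $2\Lambda$. It is stronger than that assumption, because it constrains each finest row at all scales.

The density $p$ is a mixture of rows, so it also satisfies \eqref{lip}. Both $K$ and $p$ are at most $M=1+\Lambda$. Hence the square-root state of a row of $P_h$ can be prepared by rejection sampling, with success probability exactly $1/M$, and amplitude amplification \cite{Grover,BHMT}. A quantum walk step thus costs $O(1)$ queries, and our lower bounds cover walk-based algorithms.

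Constants in $O$, $\Omega$, $\lesssim$ and $\asymp$ may depend on $d$ and $\Lambda$, and in setting (b) also on $\epsilon$. Since $\delta$ can always be decreased, we take it to be smaller than a suitable such constant. We will use the variational bound for reversible chains,
\begin{equation}\label{gap}
\int_S\int_{S^c}p(x)K(x,y)\,dy\,dx\geq(1-\lambda_2)\,\pi(S)\,\pi(S^c).
\end{equation}

\medskip
\emph{Lower bounds. ---} Let $\delta_h$ denote the gap of $P_h$.

\begin{lemma}\label{lower}
Let $\hm\le\delta$. Sampling from $\pi$ to total variation distance $1/10$ requires $\Omega(\sqrt N)$ quantum queries and $\Omega(N)$ classical queries, where
\[
N=\delta^{-d/(d+1)}\ \text{in (a)},\qquad N=\delta^{-2d/(2d+1)}\ \text{in (b)},\qquad N=\delta^{-1}\ \text{in (c)}.
\]
In (a) and (c) this remains true under the promise that every $P_h$ is reversible and that $\delta_h\lesssim\delta_{2h}$ for $h\le1/4$.
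\end{lemma}

We describe the example for (a) here. A passage between two wells is normally easy to locate, by following its trace down from the coarse matrices. We hide it among gates that become indistinguishable from it after averaging.

The wells are $A=\{x_1<1/4\}$ and $B=\{1/4\le x_1<1/2\}$. The remaining region $G$ is divided into cells of side $2w$, the \emph{gates}, where $w$ is small. Each gate is cut in half along the first coordinate. Each half carries a triple $(f,g,\omega)$, determined by a label on the gate:
\begin{equation}\label{gates}
\begin{array}{c|cc}
\text{label}&\text{first half}&\text{second half}\\\hline
0&(10,\,0,\,1)&(0,\,10,\,0)\\
+&(5,\,1,\,3/4)&(5,\,9,\,1/4)\\
-&(1,\,5,\,1/4)&(9,\,5,\,3/4)
\end{array}
\end{equation}
With rows and columns ordered as $A,B,G$, the kernel is
\begin{equation}\label{example}
K(x,y)=\begin{pmatrix}4-10w&0&wf(y)\\0&4-10w&wg(y)\\4\omega(x)&4-4\omega(x)&0\end{pmatrix}.
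\end{equation}
Exactly one gate has a nonzero label. A gate labelled $0$ returns the chain to the well it came from. The special gate joins the wells, and it sets $\pi(A):\pi(B)$ to $3:5$ or $5:3$ according to its sign. All three rows of \eqref{gates} have the same average, so no $P_h$ with $h\geq2w$ depends on the labels. One must search about $w^{-d}$ gates, while the gap is at least of order $w^{d+1}$. Appendix~\ref{app:lower} verifies these claims and gives the other two examples.

\medskip
\emph{Reduction to connectivity. ---} We turn to algorithms, beginning with reversible chains. Let $h_0$ be the largest mesh size with $16\Lambda h_0\le1$. Fix one point, an \emph{anchor}, in each $h_0$-cell. There are $O(1)$ anchors. Each row of $K$ has mean one, so by \eqref{lip} some anchor $a$ has $K(x,a)\geq1/2$. Let $a(x)$ be the first such anchor. Detailed balance gives
\begin{equation}\label{ratio}
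p(x)=p(a(x))\,\frac{K(a(x),x)}{K(x,a(x))}.
\end{equation}
It therefore suffices to find the ratios of $p$ between anchors.

A \emph{cut} is a nonempty proper set $C$ of anchors such that an anchor $b$ is in $C$ exactly when $a(b)$ is. It defines the region $S=\{x:a(x)\in C\}$, which contains precisely the anchors in $C$. A \emph{link} is a pair $x\in S$, $y\notin S$ with $K(x,y)>0$, or equivalently $K(y,x)>0$. However small its weight, a link determines $p(a(x))/p(a(y))$ through the path $a(x),x,y,a(y)$.

\medskip
\emph{The multilevel search. ---} The hierarchy allows a \emph{descent} from a box $I\times J$. We repeatedly pass to the one of the $4^d$ children on which $K$ has the largest average. After $O(r)$ queries we reach $(x,y)\in I\times J$ with $K(x,y)\geq K(I,J)$. If $I'=I+v$ is another cell of the same size, the same procedure applies to $K(x,y)-K(x+v,y)$. This \emph{difference descent} returns $(x,y)\in I\times J$ with
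\[
K(x,y)-K(x+v,y)\geq K(I,J)-K(I',J).
\]

Let $\eta$ be the largest power of $1/4$ with $\eta^{d+1}\le\delta$. A \emph{trial at scale $h$} has three parts.
\begin{enumerate}
\item Draw $x,y$ uniformly, and put $I=\D_h(x)$, $J=\D_h(y)$.
\item Descend from $I\times J$.
\item If $\eta\le h\le\sqrt\eta$, draw a uniform $h$-cell $I'\subseteq\D_{\eta/h}(x)$ and perform the difference descent.
\end{enumerate}
The trial \emph{succeeds} if there is a link among the anchors, the points $x,y$, and the points returned by the descents. This can be checked with $O(1)$ further queries. Let $\sigma_h$ be the success probability, and let $\sigma_*$ be the success probability when only the first part is performed.

\begin{lemma}\label{search}
Let $K$ be irreducible and reversible, with gap at least $\delta$, and let \eqref{lip} hold. For every cut,
\[
\sigma_*\gtrsim\delta,\qquad\sigma:=\sum_{\eta^2\le h\le1}\sigma_h\gtrsim\frac{\delta^{d/(d+1)}}{\log(1/\delta)}.
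\]
\end{lemma}

The exponent comes from a balance. The suitably normalized flux across the cut is at least of order $\delta$. If its density stays below $\eta$, the links occupy a volume of order $\delta/\eta$. Where it is much larger, we show that the excess can be detected from a volume of order $\eta^d$. The difficulty is that $S$ may have tiny stationary mass, and its outgoing transitions may then be arbitrarily rough in $x$. Detailed balance makes the transitions \emph{within} $S$ regular in $x$, and the difference descent cancels them. The proof is in Appendix~\ref{app:search}.

\medskip
\emph{Chains without detailed balance. ---} In setting (b), the rates of rare transitions have to be estimated. We use four mesh sizes: $h_0$ as above, and
\[
h_1\asymp\delta^{1/(4d+2)},\qquad h_2=h_1^2,\qquad h_3=\min\{\hm,h_2/2\}.
\]
An $h_\ell$-cell is said to have \emph{rank} $\ell$. Put $\theta_0=M$ and $\theta_\ell=4\Lambda h_{\ell-1}$ for $\ell\geq1$. For small $\delta$ we have $h_{\ell+1}\le h_\ell/2$, so $\theta_1+\theta_2+\theta_3\le1/2$. Let $\chi_J=\one_J/|J|$, and let $k_I(y)$ be the average of $K(x,y)$ over $x\in I$. The next lemma is a multi-level form of Nummelin's splitting \cite{Num}, arranged so that it can be run from cell averages.

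\begin{lemma}\label{lift}
Under \eqref{lip} there is a Markov chain $L$ on the cells of ranks $0,\dots,3$ with $\sum_JL(I,J)\chi_J=k_I$. Given $I$ and $\ell$, there is a sampler that makes $O(r)$ queries, returns each cell $J$ of rank $\ell$ with probability $L(I,J)/\theta_\ell$, and otherwise reports failure.
\end{lemma}

Thus $L$ reproduces the dynamics of $K$ exactly, and at each step it moves to rank $0$ with probability at least $1/2$. We estimate the chain of its successive visits to rank $0$. Excursions that stay in rank $1$ are computed from $P_{h_1}$. Those with a single visit to rank $2$ and none to rank $3$ are handled by nested mean estimation. The rest are rare enough to be sampled directly.

\begin{lemma}\label{nonrev}
In setting (b), with $\epsilon$ fixed and $n=h_2^{-d}\asymp\delta^{-d/(2d+1)}$, the Problem can be solved with $O(rn\log\frac1\delta)$ quantum queries or $O(rn^2\log\frac1\delta)$ classical queries.
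\end{lemma}

These two lemmas are proved in Appendices~\ref{app:lift} and~\ref{app:nonrev}.

\medskip
\emph{Overall Computational Complexity. ---} We use two known quantum subroutines.

\begin{lemma}[\cite{BHMT} and {\cite[Theorem 1.1]{KO}}]\label{tools}
Let a randomized or quantum circuit be given.
\begin{itemize}
\item[(i)] If it produces a recognizable good output with probability at least $\beta$, then $O(\beta^{-1/2})$ uses of the circuit and its inverse find one with probability $2/3$.
\item[(ii)] If its output is real, with standard deviation $s$, then $O(m)$ controlled uses estimate the mean to within $s/m$ with probability $2/3$.
\end{itemize}
In both cases the failure probability can be reduced to $\zeta$ at the cost of a factor $O(\log\frac1\zeta)$.
\end{lemma}

Classically, these two tasks take $O(1/\beta)$ and $O(m^2)$ runs.

\begin{theorem}\label{thm}
Fix $d\geq1$, $\Lambda\geq8$ and $0<\epsilon\le1/10$, and let $\hm\le\delta$. Under the Main Assumptions, the query complexity of the Problem is as follows, up to a factor $O(r\log^2\frac1\delta)$.
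\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c|c}
&\text{quantum}&\text{classical}\\\hline
\text{(a) reversible, all levels}&\delta^{-d/(2d+2)}&\delta^{-d/(d+1)}\\
\text{(b) general, all levels}&\delta^{-d/(2d+1)}&\delta^{-2d/(2d+1)}\\
\text{(c) reversible, finest level only}&\delta^{-1/2}&\delta^{-1}
\end{array}
\]
In (a) and (c) the upper bounds hold for variable $\epsilon$, with an extra factor $O(\log\frac1\epsilon)$. In particular, in (a) the state $\ket\pi$ can be prepared with
\begin{equation}\label{total}
O\Big(r\,\delta^{-d/(2d+2)}\log\frac1\delta\,\log\frac1\epsilon\Big)
\end{equation}
queries.
\end{theorem}

\begin{proof}
Lemma~\ref{lower} gives the lower bounds, since measuring an approximation of $\ket\pi$ yields an approximate sample. Lemma~\ref{nonrev} gives the upper bounds in (b).

For (a), maintain a partition of the anchors into classes within which all ratios of $p$ are known. Begin by joining each anchor $b$ to $a(b)$, using \eqref{ratio}. While there are several classes, any one of them is a cut. By Lemma~\ref{search}, a trial at a uniformly chosen dyadic scale in $[\eta^2,1]$ finds a link with probability $\Omega(\delta^{d/(d+1)}/\log^2\frac1\delta)$. Lemma~\ref{tools}(i), or classical repetition, finds one within the stated cost, and two classes merge. There are $O(1)$ mergers, so the total failure probability can be made at most $\epsilon/2$.

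Let $p^*\in[1/2,M]$ be the largest value of $p$ at an anchor. By \eqref{ratio} we can now evaluate $p(x)/(2Mp^*)$ with $O(1)$ queries. This function takes values in $[0,1]$ and has mean at least $1/(2M^2)$. Rejection sampling from the uniform distribution therefore produces $\pi$ with constant probability, and its coherent version \cite{Grover} produces $\ket\pi$. We make $O(\log\frac1\epsilon)$ attempts.

For (c), perform only the first part of each trial and use $\sigma_*\gtrsim\delta$.
\end{proof}

\emph{Summary.} For kernels satisfying \eqref{lip} in fixed dimension, exact access to the Ulam-Galerkin hierarchy lowers the quantum exponent of the inverse gap from $1/2$ to $d/(2d+2)$, and no further. Without reversibility, at fixed accuracy, the optimal exponent of the mixing time is $d/(2d+1)$. Classical algorithms benefit equally, so the quantum speedup remains quadratic. Our constants grow at least exponentially with $d$, and we do not charge for computing the matrix entries. The hard instances are step kernels that satisfy the dyadic condition \eqref{lip}. We have not proved the lower bounds for the smaller class of kernels that are Lipschitz in the ordinary metric.

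\appendix

\section{The hard instances in Lemma \ref{lower}}\label{app:lower}

Let $\xi$ be a string of length $\Theta(N)$ over $\{0,+,-\}$ with exactly one nonzero entry. Guessing its sign with probability $0.51$ requires $\Omega(\sqrt N)$ quantum or $\Omega(N)$ classical queries. Indeed, with fewer queries there is a position at which neither sign changes the output distribution appreciably from that on the zero string \cite{BBBV}. In each example below, an accessible matrix entry depends on at most two entries of $\xi$, and one approximate sample reveals the sign with probability above $0.51$.

We also use Doeblin's bound. Suppose $K^j(x,\cdot)\geq\beta\nu$ for all $x$ and one probability density $\nu$. Then the mixing time is $O(j/\beta)$, and every nontrivial eigenvalue has modulus at most $(1-\beta)^{1/j}$. In each example $w\geq\delta\geq\hm$, so the kernel is constant on the finest boxes.

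\medskip\noindent\emph{Setting (a).} Take \eqref{example}, with $\xi$ the list of labels. The rows integrate to one, because $f$ and $g$ average to $5$ on each gate. The oscillation of a row on an $h$-cell is zero for $h\le w$, at most $10w$ for $2w\le h\le1/4$, and at most $4$ for $h\geq1/2$. So \eqref{lip} holds.

Put $p=\alpha$ on $A$, $p=\beta$ on $B$, and $p=w(\alpha f+\beta g)/4$ on $G$. Detailed balance is then equivalent to
\[
\omega=\frac{\alpha f}{\alpha f+\beta g}.
\]
For label $0$ this always holds. For label $+$ it holds on both halves when $\alpha:\beta=3:5$, and for label $-$ when $\alpha:\beta=5:3$. Hence $\pi(A)$ is $3/8+O(w)$ or $5/8+O(w)$. An approximate sample gives the sign with probability at least $5/8-1/10-O(w)>0.51$.

From $B$ the chain enters the special gate with probability $\Omega(w^{d+1})$, and then moves to $A$ with probability at least $1/4$. Thus $K^3(x,\cdot)\gtrsim w^{d+1}\chi_A$ for every $x$. We can therefore choose $w\asymp\delta^{1/(d+1)}$ so that the gap is at least $\delta$. The number of gates is $\Theta(\delta^{-d/(d+1)})$.

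For $h\le w$, the matrix $P_h$ has the same kernel $K$. Its gap is $O(w)$, by \eqref{gap} with $S=A$. For $2w\le h\le1/4$, its kernel is \eqref{example} with $(f,g,\omega)=(5,5,1/2)$. This kernel is reversible, with nonzero eigenvalues $1$, $1-5w/2$ and $-5w/2$. Finally, $P_{1/2}$ is reversible with gap at least $1$. So $\delta_h\lesssim\delta_{2h}$ throughout.

\medskip\noindent\emph{Setting (b).} Start from \eqref{example} with every label $0$. Index $\xi$ by pairs consisting of a $2w$-cell $I\subset A$ and a gate. For the sign $+$, exchange the values of $K(x,\cdot)$ on the two halves of that gate, for all $x\in I$. For the sign $-$, do the same for all $x$ in the translate $I+(1/4,0,\dots,0)\subset B$. Condition \eqref{lip} still holds, and no $P_h$ with $h\geq2w$ changes.

With the sign $+$, the chain cannot pass from $B$ to $A$. It can pass from $A$ to $B$ through $I$ and the chosen gate, which gives $K^3(x,\cdot)\gtrsim w^{2d+1}\chi_B$ for every $x$. So $\pi(B)=1-O(w)$, and the mixing time is $O(w^{-2d-1})$. The sign $-$ is symmetric. Choose $w\asymp\delta^{1/(2d+1)}$. The length of $\xi$ is $\Theta(w^{-2d})$, as required.

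\medskip\noindent\emph{Setting (c).} Now let $A=\{x_1<1/2\}$ and $B=\D\setminus A$. Index $\xi$ by the $w$-cells $Z\subset A$, and put $Z'=Z+(1/2,0,\dots,0)$. For the sign $+$, let $\rho=2\one_B-w\one_{Z'}$ and $m=\int\rho=1-w^{d+1}$, and set
\[
K(x,\cdot)=\begin{cases}2\one_A,&x\in A\setminus Z,\\ \one_A+\rho/(2m),&x\in Z,\\ \rho+w\one_Z,&x\in B.\end{cases}
\]
For the sign $-$, exchange $(A,Z)$ with $(B,Z')$. Condition \eqref{lip} holds. The value $K(x,y)$ differs from that of $2\one_{A\times A}+2\one_{B\times B}$ only when $x$ or $y$ lies in $Z\cup Z'$, so two entries of $\xi$ determine it.

Consider the sign $+$ and a level $w\le h\le1/2$. Let $Z_h$ be the $h$-cell containing $Z$, let $\vartheta=(w/h)^d$, and let $\rho_h$ be the cell average of $\rho$. On $A\setminus Z_h$, $Z_h$ and $B$, the averaged kernel has the respective rows
\[
2\one_A,\qquad(2-\vartheta)\one_A+\vartheta\rho_h/(2m),\qquad\rho_h+w\vartheta\one_{Z_h}.
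\]
It satisfies detailed balance for the density proportional to $2-\vartheta$, $2$ and $\rho_h/(wm)$ on these sets. In particular $\pi(A)=O(w)$. The gap is $O(w^d)$ by \eqref{gap} with $S=A$, and $\Omega(w^d)$ by Doeblin's bound with $j=2$ and $\nu=\rho_h/m$. Choosing $w\asymp\delta^{1/d}$ completes the proof. \qed

\section{The success probability in Lemma \ref{search}}\label{app:search}

Success is unchanged when $C$ is replaced by its complement, so we assume $\pi(S)\le1/2$. Define
\[
q=\frac{p}{\max_{a\in C}p(a)},\qquad F(x,y)=q(x)K(x,y),\qquad u(x)=\max_{a\in C}F(a,x).
\]
The function $F$ is symmetric and satisfies $F(x,y)\le M\min\{q(x),q(y)\}$. On an $h$-cell, $F(x,\cdot)$ oscillates by at most $\Lambda q(x)h$, and $u$ by at most $\Lambda h$. From the definitions and \eqref{ratio},
\begin{equation}\label{u}
u\le M,\qquad\int u\geq1,\qquad u\le Mq\ \text{ on }\D,\qquad q\le2u\ \text{ on }S.
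\end{equation}

A point outside $S$ with $u>0$ forms a link with an anchor. Therefore $\int_{S^c}u\le M\sigma_*$. We may assume $\sigma_*\le1/(2M)$, since otherwise both claims hold. Then \eqref{gap} and \eqref{u} give
\begin{equation}\label{flux}
\phi:=\int_S\int_{S^c}F\geq\frac\delta2\int_Sq\geq\frac{\delta}{4M}.
\end{equation}
The links have volume at most $\sigma_*$, and $F\le2M^2$ on them. This proves $\sigma_*\gtrsim\delta$.

For the second claim we may assume
\begin{equation}\label{small}
\sigma\le c_0\eta^d,
\end{equation}
where $c_0$ is a small constant, chosen after all the others. Note that $\sigma_*\le\sigma$. We will show that $\phi\lesssim\sigma\eta\log(1/\eta)$, which together with \eqref{flux} finishes the proof. The cells and boxes below are selected as in the Whitney and Calder\'on-Zygmund decompositions \cite{Stein}.

\medskip\noindent\emph{Step 1: $u\le\eta$ outside $S$.}
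Suppose $y\notin S$ and $u(y)>\eta$. Put $b=a(y)$, so that $b\notin S$. Fix a dyadic constant $c\le1/(16M^2\Lambda)$, and let $J=\D_{c\eta}(y)$ and $E=\D_c(b)$. Then $u(y)/2\le u\le2u(y)$ on $J$, and $K(y,\cdot)\geq1/4$ on $E$.

Suppose first that $E\subseteq S^c$. Every $c\eta$-box in $J\times E$ has positive average, so a descent from it returns a pair $(y',b')$ with $K(y',b')>0$. If $y'\in S$, this pair is a link. Otherwise $y'$ forms a link with an anchor. As $c\eta\geq\eta^2$, we get $\sigma\geq(c^2\eta)^d$, contrary to \eqref{small}.

Suppose instead that some $z\in E$ lies in $S$. Then $F(z,y)\geq u(y)/(4M)$ and $q(z)\le2M$. For $y'\in J\cap S$ it follows that $F(z,y')\geq u(y)/(8M)$, while $q(y')\le4u(y)$. Thus
\[
K(y',b)\geq K(y',z)-\Lambda c\geq\frac1{32M}-\Lambda c>0.
\]
So every point of $J$, whether in $S$ or not, forms a link with an anchor. This gives $\sigma_*\geq(c\eta)^d$, again contrary to \eqref{small}.

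\medskip
We record two consequences. First, if $z\in S$ lies in an $h$-cell that meets $S^c$, then
\begin{equation}\label{boundary}
q(z)\le2\eta+2\Lambda h.
\end{equation}
Second, for $x\in S$ let $Q(x)$ be the largest cell containing $x$ whose side $s=s(x)$ satisfies $\max_{Q(x)}u\geq2\Lambda s$. It exists because $u(x)>0$, and it is not $\D$ because $M<2\Lambda$. Any two such cells are equal or disjoint. By maximality and the oscillation bound, $\Lambda s\le u<4\Lambda s$ on $Q(x)$. Therefore
\begin{equation}\label{whitney}
s/2\le q\le8\Lambda s\ \text{ on }Q(x)\cap S,\qquad Q(x)\subseteq S\ \text{ if }s\geq\eta.
\end{equation}
For $y\notin S$, let $t=t(y)$ be the side of the smallest cell that contains $y$ and meets $S$.

\medskip\noindent\emph{Step 2: for a constant $\Gamma$ and all $x\in S$, $y\notin S$,}
\begin{equation}\label{pointwise}
F(x,y)\le2\Gamma\big(\eta+s\min\{t,\sqrt\eta\}\big).
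\end{equation}
We first show that $F(x,y)\le\Gamma(\eta+st)$ when $\Gamma$ is large enough. Suppose this fails, and pick $z\in S\cap\D_t(y)$. From $F(x,y)\le8\Lambda Ms$ we get $s\geq\eta$. From
\[
Mq(z)\geq F(x,z)\geq F(x,y)-8\Lambda^2st>\Gamma\eta
\]
and \eqref{boundary} we get $t\geq\eta$.

Let $m=\max\{\eta,st\}$. Consider mesh sizes $\alpha\geq s$ and $\beta\geq t/2$ with $\alpha\beta\le m$. We have $q\lesssim\alpha$ on $S\cap\D_\alpha(x)$, and $q\lesssim\beta$ on $S\cap\D_\beta(y)$ and at $z$. Let $x'\in\D_\alpha(x)$ and $y'\in\D_\beta(y)$, with at least one of them in $S$. Use the path
\[
(x,y)\to(x,z)\to(x',z)\to(x',y')\ \text{ if }x'\in S,\qquad(x,y)\to(x,y')\to(x',y')\ \text{ if }y'\in S.
\]
Each move holds a point of $S$ fixed, and changes $F$ by $O(\alpha\beta)$ with a constant independent of $\Gamma$. Hence $F(x',y')\geq\Gamma m-O(m)>0$. So every pair in $\D_\alpha(x)\times\D_\beta(y)$ with exactly one point in $S$ is a link.

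Now move $(\alpha,\beta)$ from $(s,m/(2s))$ to $(m/t,t/2)$ by alternately doubling $\alpha$ and halving $\beta$. All these sizes are at most $1$, and $m/2\le\alpha\beta\le m$ throughout. Colour a cell black if at least half of it lies in $S$, and white otherwise. Initially $\D_\alpha(x)$ is black, and finally $\D_\beta(y)$ is white. Each move changes only one cell, so at some stage the two colours differ. At that stage at least a quarter of the pairs are links. Thus $\sigma_*\geq(\eta/2)^d/4$, contrary to \eqref{small}.

It remains to exclude $F(x,y)>2\Gamma(\eta+s\sqrt\eta)$. In that case the bound just proved gives $t>\beta$, where now $\beta=\max\{\eta/s,\sqrt\eta\}$. In particular $s>\eta$ and $\D_\beta(y)\subseteq S^c$. By \eqref{whitney} we also have $K(x,y)>\Lambda\beta$, so $K(x,\cdot)>0$ on $\D_\beta(y)$. Put $h=\eta/\beta=\min\{s,\sqrt\eta\}$. Every $h$-box in $\D_h(x)\times\D_\beta(y)$ lies in $S\times S^c$ and has positive average. The descent succeeds on each of them, so $\sigma_h\geq\eta^d$. This contradicts \eqref{small} and proves \eqref{pointwise}.

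\medskip\noindent\emph{Step 3: transitions within $S$ are regular in the departure point.}
Fix one of the cells $Q=Q(x)$ with side $s\geq\sqrt\eta$. Put $\kappa=\eta/s$, and let $\kappa\le h\le\sqrt\eta$. Suppose $x,x'\in Q$ lie in a common cell of side $\eta/h$. Suppose also that $z\in S$ lies in an $h$-cell containing a point $y\notin S$. We claim that, for a constant $\Gamma'$,
\begin{equation}\label{regular}
|K(x,z)-K(x',z)|\le\Gamma'\kappa.
\end{equation}
Since $t(y)\le h$ and $\eta\le sh$, \eqref{pointwise} and the oscillation bound give $F(x,z)\lesssim sh$. By \eqref{boundary} we have $q(z)\lesssim h$, so $|F(x,z)-F(x',z)|\lesssim\eta$. Next write
\[
q(x)=\int_SF(y',x)\,dy'+\int_{S^c}F(x,y')\,dy'.
\]
The first term changes by $O(\eta/h)$ between $x$ and $x'$. By \eqref{pointwise}, the second is $O(\sqrt\eta)=O(\eta/h)$ at both points. So $|q(x)-q(x')|\lesssim\eta/h$. As $q\asymp s$ on $Q$,
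\[
\left|\frac{F(x,z)}{q(x)}-\frac{F(x',z)}{q(x')}\right|\lesssim\frac\eta s+\frac{sh}{s^2}\cdot\frac\eta h=2\kappa.
\]
This proves \eqref{regular}. By \eqref{pointwise}, we may enlarge $\Gamma'$ so that also
\begin{equation}\label{base}
K(x,y)\le\Gamma'\kappa\qquad\text{for }x\in Q,\ y\notin S,\ t(y)\le\kappa.
\end{equation}

\medskip\noindent\emph{Step 4: concentrated flux is detected.}
Keep $Q$ and $\kappa$ as above. Consider $h$-boxes $I\times J$ with $I\subseteq Q$ and $h=2^{j-1}\kappa\le\sqrt\eta$, $j\geq1$. Let $\mu(I,J)$ be the average of $K(x,y)\one_{S^c}(y)$ over the box. Call the box \emph{heavy} if $\mu(I,J)>3j\Gamma'\kappa$. We show by induction on $j$ that a trial which draws a heavy box succeeds with conditional probability at least $1/2$.

If $J\subseteq S^c$, the ordinary descent succeeds. Otherwise $J$ meets both $S$ and $S^c$, and \eqref{base} forces $j\geq2$. By induction, the heavy boxes of side $h/2$ have total volume at most $2\sigma$. Their parents have total volume at most $2\cdot4^d\sigma\le\eta^d/2$. The comparison box $I'\times J$ is uniform in a subset of $Q\times J$ of volume $\eta^d$. So with probability at least $1/2$ it has no heavy child, and then
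\[
\mu(I,J)-\mu(I',J)>3\Gamma'\kappa.
\]
By \eqref{regular}, arrival points in $S$ contribute at most $\Gamma'\kappa$ in absolute value to $K(I,J)-K(I',J)$. The difference descent therefore returns a pair with $K(x,y)-K(x+v,y)>2\Gamma'\kappa$. By \eqref{regular} again, $y\notin S$. Since $x\in S$ and $K(x,y)>0$, this pair is a link. The induction is complete.

It follows that the heavy $h$-boxes, over all $Q$, have total volume at most $2\sigma_h$. In particular no box of side $\sqrt\eta$ is heavy, because its volume $\eta^d$ exceeds $2\sigma$.

\medskip\noindent\emph{Step 5: summing the flux.}
Every link $(x,y)$ belongs to at least one of three groups, where $\kappa=\eta/s(x)$.
\begin{itemize}
\item Links with $s(x)<\sqrt\eta$ or $t(y)\le\kappa$. Here $F\lesssim\eta$ by \eqref{pointwise}, and the volume is at most $\sigma_*$.
\item Links in a maximal heavy box. The parent of such a box has side at most $\sqrt\eta$ and is not heavy, so $\mu\lesssim\kappa\log(1/\eta)$ on the box. Its contribution to $\phi$ is thus $O(\eta\log(1/\eta))$ times its volume. These boxes have total volume at most $2\sigma$.
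\item All other links. The $\kappa$-box containing such a link lies in $S\times S^c$, has positive average, and is not heavy. Its contribution is $O(\eta)$ times its volume. The descent succeeds on each of these boxes, so their total volume is at most $\sigma$.
\end{itemize}
Adding the three contributions gives $\phi\lesssim\sigma\eta\log(1/\eta)$. \qed

\section{The chain on cells in Lemma \ref{lift}}\label{app:lift}

Put $e_\ell=3\Lambda h_\ell$ for $\ell\le2$, and $e_3=0$. For a cell $I$ of rank $i$ we define functions $m_0^I,\dots,m_3^I$, treating $i=3,2,1$ in this order.
\begin{itemize}
\item[(R1)] If $\ell\le i$, then $m^I_\ell(y)=(K(I,J^*)-e_\ell)_+$, where $J^*$ is the first cell of rank $i$ in $\D_{h_\ell}(y)$.
\item[(R2)] If $\ell>i$ and $m_i^I(y)>0$, then $m_\ell^I(y)=K(I,\D_{h_\ell}(y))-e_\ell$.
\item[(R3)] If $\ell>i$ and $m_i^I(y)=0$, then $m_\ell^I(y)$ is the average of $m_\ell^{I'}(y)$ over the cells $I'\subset I$ of rank $i+1$.
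\end{itemize}
For $i=0$, average over the subcells of rank $1$. Each $m_\ell^I$ is constant on cells of rank $\ell$, and $m_3^I=k_I$.

Let $\Delta_\ell^I=m_\ell^I-m_{\ell-1}^I$, with $m_{-1}^I=0$. We claim that $0\le\Delta_\ell^I\le\theta_\ell$. For $\ell=0$ this follows from $K\le M$. For $\ell\geq1$, \eqref{lip} shows that the expressions in (R1) and (R2), before positive parts are taken, increase by an amount in
\begin{equation}\label{increment}
e_{\ell-1}-e_\ell+[-\Lambda h_{\ell-1},\Lambda h_{\ell-1}]\subseteq[\theta_\ell/8,\theta_\ell].
\end{equation}
In (R3) with $\ell=i+1$, the claim for the subcells gives $0\le\Delta_\ell^I\le k_I\le e_i+\Lambda h_i=\theta_\ell$. The remaining cases are averages of these.

Define $L(I,J)=\int_J\Delta^I_\ell$ for $J$ of rank $\ell$. Then $\sum_JL(I,J)\chi_J=\sum_\ell\Delta_\ell^I=k_I$, so $L$ is stochastic.

We now give the sampler. If $I$ has rank $0$, first replace it by a uniform subcell of rank $1$. Draw a uniform point $y$. One query decides which rule applies.
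\begin{itemize}
\item Under (R1), compute $\Delta_\ell^I(y)$ and return $\D_{h_\ell}(y)$ with probability $\Delta_\ell^I(y)/\theta_\ell$.
\item Under (R2), draw uniform points $x\in I$, $y'\in\D_{h_\ell}(y)$ and $y''\in\D_{h_{\ell-1}}(y)$, and form
\begin{equation}\label{Y}
Y=e_{\ell-1}-e_\ell+K(x,y')-K(x,y'').
\end{equation}
This has mean $\Delta_\ell^I(y)$ and lies in the interval \eqref{increment}. Return $\D_{h_\ell}(y)$ with probability $Y/\theta_\ell$.
\item Under (R3) with $\ell>i+1$, replace $I$ by a uniform subcell of rank $i+1$ and continue with the same $y$.
\item Under (R3) with $\ell=i+1$, let $J_0=\D_{h_i}(y)$, and continue with probability $K(I,J_0)/\theta_\ell\le1$. Draw an $h_\ell$-box $I'\times J\subset I\times J_0$ with probability proportional to $K(I',J)$. Choosing one child at a time does this with $O(r)$ queries. Return $J$ with probability $m_\ell^{I'}|_J/K(I',J)\le1$.
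\end{itemize}
In the last case the probability of returning $J$ is
\[
|J_0|\,\frac{K(I,J_0)}{\theta_\ell}\sum_{I'}\frac{|I'||J|K(I',J)}{|I||J_0|K(I,J_0)}\cdot\frac{m_\ell^{I'}|_J}{K(I',J)}=\frac{L(I,J)}{\theta_\ell},
\]
where terms with $K(I',J)=0$ are omitted. The other cases give the same value directly. \qed

\section{Estimating the return chain in Lemma \ref{nonrev}}\label{app:nonrev}

For cells $a,b$ of rank $0$, let $T(a,b)$ be the probability that $L$, started at $a$, next visits rank $0$ at $b$. Let $\zeta$ be a small constant depending on $\epsilon$. We first compute a matrix $\widehat T$ that, with probability at least $1-\zeta$, satisfies
\begin{equation}\label{That}
|\widehat T(a,b)-T(a,b)|\lesssim\zeta\,(T(a,b)+\delta)
\end{equation}
for all $O(1)$ pairs $a,b$. In this appendix the constants in error bounds do not depend on $\zeta$, while those in query counts may.

Fix $a,b$ and abbreviate $T=T(a,b)$. The ranks visited strictly between $a$ and $b$ form a possibly empty word over $\{1,2,3\}$. We split $T$ according to this word.

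\medskip\noindent\emph{Words containing only $1$.} By (R1), the matrix $P_{h_1}$ determines all entries of $L$ between cells of rank at most $1$. We read its $h_1^{-2d}=n$ entries and compute this part exactly.

\medskip\noindent\emph{Words with exactly one $2$ and no $3$.} This part equals $\sum_Jf(J)g(J)$, summed over the $n$ cells of rank $2$, where
\[
f(J)=\sum_I\alpha(I)L(I,J),\qquad g(J)=\sum_IL(J,I)\beta(I).
\]
Here $I$ runs over the $O(\sqrt n)$ cells of rank at most $1$, and the weights $\alpha,\beta\geq0$ are known from $P_{h_1}$. By (R1), $g(J)$ can be computed with $O(\sqrt n)$ queries.

In $f(J)$, expand cells of rank $0$ into their subcells of rank $1$. Each term governed by (R2) is estimated to relative error $\zeta$ from $O(\log\frac1\delta)$ copies of \eqref{Y}, by Hoeffding's inequality. The terms governed by (R3) expand into at most $n$ nonnegative numbers, one per subcell of rank $2$, and each costs one query. A uniform choice among at most $n$ nonnegative numbers has standard deviation at most $\sqrt n$ times its mean. So Lemma~\ref{tools}(ii) estimates their sum to relative error $\zeta$ with $O(\sqrt n\log\frac1\delta)$ queries.

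We obtain a subroutine of cost $O(\sqrt n\log\frac1\delta)$ whose output $Z_J$, clipped to $[0,1]$, is within a factor $1\pm\zeta$ of $f(J)g(J)$ except with probability $\delta^4$. For uniform $J$, the variable $nZ_J$ estimates the desired sum with bias at most $\zeta T+n\delta^4$. Its second moment is at most
\[
4nT^2+n^2\delta^4\le4n(T+\delta)^2.
\]
A second application of Lemma~\ref{tools}(ii), with $O(\sqrt n)$ runs, achieves the accuracy in \eqref{That}. This part costs $O(n\log\frac1\delta)$ queries.

\medskip\noindent\emph{All other words.} An excursion has more than $k$ letters with probability at most $2^{-k}$. We may therefore keep only words of length $O(\log\frac1\delta)$. Give the word $(\ell_1,\dots,\ell_k)$ the weight $\theta_0\prod_i\theta_{\ell_i}$. Each word in this group has two $2$'s or a $3$, so the total weight satisfies
\[
W\lesssim(\theta_2^2+\theta_3)\sum_kk^22^{-k}\lesssim h_2.
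\]
Draw a word with probability proportional to its weight. Starting from $a$, run the samplers of Lemma~\ref{lift} for the ranks $\ell_1,\dots,\ell_k,0$. Output $W$ if none fails and the last cell is $b$, and output $0$ otherwise. This estimator is unbiased for the retained words and has variance at most $WT$. By Lemma~\ref{tools}(ii), $O(\sqrt{h_2/\delta})=O(n)$ runs give error at most $\zeta\sqrt{\delta T}\le\zeta(T+\delta)$. Each run costs $O(r\log\frac1\delta)$ queries.

\medskip
This proves \eqref{That} within the quantum budget. Replacing each use of Lemma~\ref{tools}(ii) by classical mean estimation squares the number of runs, and gives the classical budget.

\medskip\noindent\emph{Stability of the stationary law.} Choose a cell $b$ of rank $0$ with $\pi(b)\geq|b|$. By (R1), every cell $I$ satisfies
\[
L(I,b)\geq\int_bk_I-4\Lambda h_0|b|\geq\int_bk_I-|b|/4.
\]
If $L$ starts at $I$, its law $\lambda_t$ at time $t$ satisfies $\sum_J\lambda_t(J)\chi_J=\chi_IK^t$. For some $t=O(1/\delta)$, mixing gives $\int_b\chi_IK^t\geq3|b|/4$ for every $I$. Averaging the displayed inequality over $\lambda_{t-1}$ then gives $\lambda_t(b)\geq|b|/2$. So $L$, and hence also the chain $T$, hits $b$ from any state in expected time $O(1/\delta)$. In particular $T$ has a unique stationary law $\nu$.

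Replace negative entries of $\widehat T$ by zero and add $\zeta\delta$ to every entry. This preserves \eqref{That}. Off the diagonal we can then write
\[
\widehat T(a,a')=(1+O(\zeta))\,T'(a,a'),\qquad T'>0,\qquad|T'-T|\lesssim\zeta\delta.
\]
Regard the off-diagonal entries of $T,T',\widehat T$ as jump rates. Let $\mathcal G,\mathcal G'$ be the first two generators, and let $\nu,\nu',\widehat\nu$ be the three stationary laws.

For a function $\varphi$ with $|\varphi|\le1$, let $\psi(a)$ be the expected sum of $\varphi-\nu\varphi$ along the chain $T$ from $a$, before it hits $b$. Then $-\mathcal G\psi=\varphi-\nu\varphi$ and $|\psi|\lesssim1/\delta$. Therefore
\[
\nu'\varphi-\nu\varphi=\nu'(\mathcal G'-\mathcal G)\psi=O(\zeta).
\]
By the Markov chain tree theorem \cite{tree}, a stationary probability is proportional to the sum, over spanning trees directed toward that state, of the product of the rates. There are $O(1)$ states, so $\widehat\nu=(1+O(\zeta))\nu'$ entrywise, as in \cite{OC}. Hence $\|\widehat\nu-\nu\|_1\lesssim\zeta$.

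\medskip\noindent\emph{Producing the output.} Let $R$ be $L$ with its columns of rank $0$ set to zero. The stationary law $\lambda$ of $L$ is proportional to $\nu\sum_{k\geq0}R^k$, a measure of total mass between $1$ and $2$. The density $\sum_J\lambda(J)\chi_J$ is stationary for $K$, so it equals $p$.

Draw a cell from $\widehat\nu$, and draw a word over $\{1,2,3\}$ with probability proportional to $\prod_i\theta_{\ell_i}$. Run the samplers along the word, and start again if one fails. Output a uniform point of the last cell. Its law is within $O(\zeta)$ of $p$. The empty word has probability at least $1/2$, and word lengths have geometric tails. So we can cap the word length and the number of attempts at constants, at the price of a further error $\zeta$. A sample then costs $O(r)$ queries, which solves the classical problem.

Finally, $p$ satisfies \eqref{lip}. So a histogram of a constant number of such samples, on cells of side $\Theta(\zeta)$, is within $O(\zeta)$ of $p$ in $L^1$ with probability at least $1-\zeta$. Its square-root state can be prepared without further queries, and is within $O(\sqrt\zeta)$ of $\ket\pi$. Taking $\zeta$ to be a small multiple of $\epsilon^2$ completes the proof. \qed

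\end{document}
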